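\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof and a Correction of the Chunked Variance Bound for Gaussian Process Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based active learning requires the covariance of a Gaussian process (GP) gradient at many locations. Lambert, Helbert and Lauvernet replace this matrix by its diagonal blocks and bound the resulting error for the Mat\'ern-$5/2$ kernel. We give a short proof of their estimates. Keeping track of one sign in the kernel Hessian halves the bound on the squared Frobenius norm, and the spectral bound then follows from $\|\cdot\|_2\le\|\cdot\|_F$. The original statement also needs a correction: its two kernel estimates are stated for the posterior covariance but derived for the prior covariance, and a single observation can make both false. We prove them, with better constants, for the prior. For the posterior, we prove them as stated when the cluster separation is at most $1/\sqrt5$, and give an exponentially decaying replacement valid for every design and separation.
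\end{abstract}

\section{Introduction}
When a simulator is expensive, its sensitivity indices are usually computed from a surrogate trained on a few runs. A GP surrogate suits derivative-based indices, since its gradient is Gaussian and the uncertainty on that gradient can guide the choice of the next run. Criteria built on individual partial derivatives were proposed in \cite{Belakaria}. Lambert, Helbert and Lauvernet \cite{LHL} use the whole gradient at many locations. To keep their criterion affordable, they cluster the locations and discard the covariances between clusters.

Their main theoretical result \cite[Proposition 4.1]{LHL} controls this approximation. It bounds the error on a variance by two norms of the discarded matrix, and bounds these norms in terms of the distance between clusters. The original proof, the only one we know, estimates the kernel Hessian entry by entry, studies the critical points of an auxiliary cubic, and establishes a block Gershgorin inequality. However, it also identifies the blocks of the posterior covariance with those of the prior, which is not valid once the GP has been conditioned.

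This note first gives a proof of the same estimates that needs none of these three steps. It then determines what can be kept after conditioning. The variance inequality holds in full generality. The two kernel estimates do not, so that the posterior statement cannot be proved exactly as printed, and we supply a corrected version.

Section \ref{sec:background} fixes the notation and Section \ref{sec:existing} reviews the existing bounds. Our results are stated in Section \ref{sec:new} and the counterexample is given in Section \ref{sec:toy}. The proofs are in the appendices. The simplified proof consists of Appendices \ref{app:kernel} and \ref{app:main}, while Appendix \ref{app:post} serves only for the correction.

\section{Background on Gaussian process regression}\label{sec:background}
\subsection{The Mat\'ern model}
Let $\Lambda=\mathrm{diag}(\theta_1,\dots,\theta_d)$ contain the length scales and set $r(x,x')=\|\Lambda^{-1}(x-x')\|_2$. We consider a GP $\eta$ on $\R^d$ with a $\mathcal C^1$ mean and covariance
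\[
k(x,x')=\sigma^2\Bigl(1+t+\frac{t^2}{3}\Bigr)e^{-t},\qquad t=\sqrt5\,r(x,x').
\]
As in \cite{LHL}, we write $A=5\sigma^2/3$, $\theta_{\min}=\min_i\theta_i$, $L^2=\sum_{i=1}^d\theta_i^{-4}$ and
\[
h(r)=2A^2e^{-2\sqrt5r}\Bigl(25\frac{r^4}{\theta_{\min}^4}+(1+\sqrt5r)^2L^2\Bigr).
\]

\subsection{Prior and posterior covariance of the gradient}
The prior covariance between $\nabla\eta(x)$ and $\nabla\eta(x')$ is the $d\times d$ matrix $H(x,x')=\nabla_x\nabla_{x'}k(x,x')$. Let $\mathcal D$ consist of noise-free observations on a finite design $\mathbf X$ of distinct points, with kernel matrix $\mathbf K$. The posterior covariance is
\begin{equation}\label{eq:post}
H_{\mathcal D}(x,x')=H(x,x')-\nabla_xk(x,\mathbf X)\,\mathbf K^{-1}\,\nabla_{x'}k(\mathbf X,x').
\end{equation}
For a set $\mathbf X_s$ of $N$ locations, the stacked posterior gradient is $Z\sim\mathcal N(\mu_\nabla,\Sigma_\nabla)$, where $\Sigma_\nabla$ has blocks $H_{\mathcal D}(x,x')$, $x,x'\in\mathbf X_s$. The standard formula for a Gaussian quadratic form gives
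\[
V=\Var(Z^\top Z)=2\|\Sigma_\nabla\|_F^2+4\mu_\nabla^\top\Sigma_\nabla\mu_\nabla .
\]

\section{Chunked evaluation and existing bounds}\label{sec:existing}
\subsection{The chunked variance}
Split $\mathbf X_s$ into $C\ge2$ clusters $C_1,\dots,C_C$ of sizes $n_1,\dots,n_C$ (with one cluster there is no error). Let $\Delta$ be the least value of $r(x,x')$ over pairs lying in different clusters. Setting the blocks of all such pairs to zero turns $\Sigma_\nabla$ into a matrix $\widetilde\Sigma_\nabla$. The chunked variance and the residual are
\[
\widetilde V=2\|\widetilde\Sigma_\nabla\|_F^2+4\mu_\nabla^\top\widetilde\Sigma_\nabla\mu_\nabla,
\qquad E=\Sigma_\nabla-\widetilde\Sigma_\nabla .
\]
Proposition 4.1 of \cite{LHL} consists of the three inequalities
\begin{align}
|V-\widetilde V|&\le2\|E\|_F^2+4\|\mu_\nabla\|_2^2\|E\|_2,\label{eq:V}\\
\|E\|_F^2&\le\Bigl(N^2-\sum_in_i^2\Bigr)h(\Delta),\label{eq:F}\\
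\|E\|_2&\le B\sqrt{h(\Delta)}.\label{eq:S}
\end{align}
Here $B=N(1-1/C)$ if all clusters have the same size, and $B=\frac12\bigl(N+(C-2)n_{\max}\bigr)$ otherwise, with $n_{\max}=\max_in_i$. Since $n_{\max}\ge N/C$, in both cases
\begin{equation}\label{eq:B}
B\ge N\Bigl(1-\frac1C\Bigr).
\end{equation}

\subsection{The effect of conditioning}
Denote by $E_0$ the \emph{prior residual}, whose $(x,x')$ block is $H(x,x')$ when $x$ and $x'$ lie in different clusters and zero otherwise. It equals $E$ when there are no observations. The derivation of \eqref{eq:F} and \eqref{eq:S} in \cite[Appendix B.2]{LHL} omits the second term of \eqref{eq:post}, so the matrix it estimates is $E_0$.

The omitted term has been studied in other settings. For the squared exponential kernel, \cite{Cai} bounds the posterior covariance in terms of distances and of the kriging weights. For Green's functions of elliptic operators, \cite{Schafer} proves exponential decay of conditional covariances when the conditioning points fill the domain. These bounds depend on the design. As the design changes at each step of active learning, we look for one that does not.

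\section{Error bounds for the chunked variance}\label{sec:new}
\subsection{Variance error and prior residual}
The first result gives the three estimates derived in \cite{LHL}, with better constants.

\begin{proposition}\label{prop:main}
Inequality \eqref{eq:V} holds for every design and clustering, whatever the kernel. For the Mat\'ern-$5/2$ kernel and every clustering,
\[
\|E_0\|_F^2\le\frac12\Bigl(N^2-\sum_in_i^2\Bigr)h(\Delta),
\qquad
\|E_0\|_2\le N\Bigl(1-\frac1C\Bigr)\sqrt{h(\Delta)}.
\]
In particular, $E_0$ satisfies \eqref{eq:F} and \eqref{eq:S}.
\end{proposition}

See Appendix \ref{app:main} for the proof. The factor $1/2$ is the source of the simplification: because $1/2\le1-1/C$, the Frobenius bound already contains the spectral one. The constant for balanced clusters is thereby seen to be valid for all clusters.

\subsection{Posterior residual}
\begin{proposition}\label{prop:post}
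For the Mat\'ern-$5/2$ kernel, set
\[
g(r)=AL\,\min\Bigl\{1,\;4\exp\Bigl(-\frac{2\sqrt5\,r}{d+5}\Bigr)\Bigr\}.
\]
For every design and clustering,
\[
\|E\|_F^2\le\Bigl(N^2-\sum_in_i^2\Bigr)g(\Delta)^2,
\qquad
\|E\|_2\le N\Bigl(1-\frac1C\Bigr)g(\Delta).
\]
In particular, \eqref{eq:F} and \eqref{eq:S} hold for every design when $\Delta\le1/\sqrt5$.
\end{proposition}

The proof, in Appendix \ref{app:post}, combines the exponential weighting of Combes and Thomas \cite{CT} with the orthogonality argument of C\'ea's lemma \cite{Cea}. The function $g$ depends on neither the number nor the position of the observations, so the same bounds apply to every look-ahead posterior. We do not claim that its decay rate is optimal.

\section{A counterexample in dimension one}\label{sec:toy}
We now check that \eqref{eq:F} and \eqref{eq:S} can fail for the posterior. Take $d=1$, $\sigma^2=1$ and $\theta_1=\sqrt5$, so that $t=|x-x'|$. Place one observation at $0$, and let $C_1=\{-b\}$ and $C_2=\{b\}$ with $b>0$. By Appendix \ref{app:kernel},
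\[
H(-b,b)=\tfrac13(1+2b-4b^2)e^{-2b},
\qquad
\Cov\bigl(\eta'(\pm b),\eta(0)\bigr)=\mp\tfrac13b(1+b)e^{-b}.
\]
By \eqref{eq:post}, both off-diagonal entries of the $2\times2$ matrix $E$ are equal to
\[
c=\frac{e^{-2b}}3\Bigl(1+2b-4b^2+\frac{b^2(1+b)^2}3\Bigr),
\qquad\text{while}\qquad
h(\Delta)=\frac{2e^{-4b}}9\bigl(16b^4+(1+2b)^2\bigr).
\]
Here $\|E\|_F^2=2c^2$, $\|E\|_2=|c|$, $N^2-\sum_in_i^2=2$ and $B=1$. Each of \eqref{eq:F} and \eqref{eq:S} therefore asserts that $c^2\le h(\Delta)$. For $b=5$, however,
\[
\frac{c^2}{h(\Delta)}=\frac{211^2}{2\cdot10121}=\frac{44521}{20242}>2 .
\]
The ratio is equivalent to $b^4/288$ as $b\to\infty$, so no constant factor repairs the two inequalities.

\section{Conclusion}
The kernel estimates of \cite{LHL} follow from a single bound on the Frobenius norm of the Hessian, with no separate spectral analysis. They concern the prior covariance, and an observation lying between two distant clusters can invalidate them. The reason for chunking nevertheless survives: for any design, the discarded covariances are exponentially small in the cluster separation. Finding the best design-independent rate is a natural next question.

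\appendix
\section{Derivatives of the Mat\'ern kernel}\label{app:kernel}
Let $t=\sqrt5\,r(x,x')$ and $q=\sqrt5\,\Lambda^{-2}(x-x')$, so that $t\,\nabla_xt=\sqrt5\,q$ and $\|q\|_2\le t/\theta_{\min}$. The derivatives of $(1+t+t^2/3)e^{-t}$ and $(1+t)e^{-t}$ are $-\frac13t(1+t)e^{-t}$ and $-te^{-t}$. The chain rule gives the classical formulas
\begin{equation}\label{eq:H}
\nabla_xk=-A(1+t)e^{-t}\Lambda^{-2}(x-x'),
\qquad
H(x,x')=Ae^{-t}\bigl((1+t)\Lambda^{-2}-qq^\top\bigr),
\end{equation}
which extend by continuity to $x=x'$.

\section{Proof of Proposition \ref{prop:main}}\label{app:main}
The matrices $\widetilde\Sigma_\nabla$ and $E$ have disjoint supports, so $\|\Sigma_\nabla\|_F^2=\|\widetilde\Sigma_\nabla\|_F^2+\|E\|_F^2$. Hence, as in \cite{LHL},
\[
V-\widetilde V=2\|E\|_F^2+4\mu_\nabla^\top E\mu_\nabla,
\]
which implies \eqref{eq:V}.

\subsection{Bounding one block}
Put $\kappa=\theta_{\min}^{-4}\le L^2$. When the squared norm of $H$ in \eqref{eq:H} is expanded, the cross term is nonpositive:
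\begin{align*}
\|H(x,x')\|_F^2
&=A^2e^{-2t}\bigl((1+t)^2L^2-2(1+t)\,q^\top\Lambda^{-2}q+\|q\|_2^4\bigr)\\
&\le A^2e^{-2t}\bigl((1+t)^2L^2+\kappa t^4\bigr)=\tfrac12h\bigl(r(x,x')\bigr).
\end{align*}
The derivative of the last line with respect to $t$ is
\[
-2A^2te^{-2t}\bigl(L^2+(L^2-\kappa)t+\kappa t(1-t)^2\bigr)\le0 .
\]
Thus $\|H(x,x')\|_F^2\le\frac12h(\Delta)$ whenever $x$ and $x'$ lie in different clusters.

\subsection{Bounding the two norms}
There are $N^2-\sum_in_i^2$ such ordered pairs. Using $\sum_in_i^2\ge N^2/C$ and $\frac12\le1-\frac1C$, we get
\[
\|E_0\|_2^2\le\|E_0\|_F^2\le\frac12\Bigl(N^2-\sum_in_i^2\Bigr)h(\Delta)\le N^2\Bigl(1-\frac1C\Bigr)^2h(\Delta).
\]
Together with \eqref{eq:B}, this proves the proposition.\qed

\section{Proof of Proposition \ref{prop:post}}\label{app:post}
\subsection{Bounding one posterior block}
The rescaled process $\zeta(z)=\sqrt3\,\sigma^{-1}\eta(\Lambda z/\sqrt5)$ has prior covariance $(3+3t+t^2)e^{-t}$ with $t=\|z-z'\|_2$. Its variance is $3$, and by \eqref{eq:H} its gradient has covariance $I_d$. We use the Mat\'ern spectral density \cite[Section 4.2.1]{RW}: for a constant $c_d>0$,
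\[
\Cov\bigl(\zeta(z),\zeta(z')\bigr)=\int_{\R^d}e^{\ii\xi\cdot(z-z')}w(\xi)\dd\xi,
\qquad w(\xi)=c_d(1+\xi\cdot\xi)^{-s},\qquad s=\frac{d+5}2\ge3 .
\]
Consequently $\int w=3$, and $\int(u\cdot\xi)^2w=1$ for each unit vector $u$. For complex arguments, the dot product is bilinear and the power is the principal one.

\begin{lemma}\label{lem:decay}
For every design, the matrix $M=\Cov\bigl(\nabla\zeta(z'),\nabla\zeta(z)\mid\mathcal D\bigr)$ satisfies
\[
\|M\|_2\le\min\{1,4e^{-t/s}\},\qquad t=\|z-z'\|_2 .
\]
\end{lemma}

\begin{proof}
Fix real unit vectors $u,v$. Conditioning does not increase variances, so $|u^\top Mv|\le1$ by the Cauchy--Schwarz inequality. For the second bound we may assume $z'=0$, by stationarity, and $z\ne0$.

Let $z_j$ be the rescaled design points and $\lambda_j$ the kriging weights of $u\cdot\nabla\zeta(0)$. Set
\[
p(\xi)=\ii u\cdot\xi-\sum_j\lambda_je^{\ii\xi\cdot z_j},
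\qquad
\varphi(y)=\int p(\xi)e^{-\ii\xi\cdot y}w(\xi)\dd\xi .
\]
Then $\varphi(y)=\Cov\bigl(u\cdot\nabla\zeta(0),\zeta(y)\mid\mathcal D\bigr)$. Hence $\varphi(z_j)=0$ for all $j$, and $u^\top Mv=v\cdot\nabla\varphi(z)$.

\medskip\noindent\emph{Shifting the contour.}
Let $a=-z/(st)$, so that $\|a\|_2=1/s\le1/3$ and $a\cdot z=-t/s$. Write $p_a(\xi)=p(\xi+\ii a)$, $w_a(\xi)=w(\xi+\ii a)$ and $\ell_u(\xi)=\ii u\cdot(\xi+\ii a)$. Choose orthonormal coordinates with first axis along $a$. The integrand defining $\varphi$ is holomorphic in $\xi_1$ on $|\mathrm{Im}\,\xi_1|<1$, and is $O\bigl((1+\|\mathrm{Re}\,\xi\|_2)^{-d-4}\bigr)$ on $|\mathrm{Im}\,\xi_1|\le1/3$. The theorems of Cauchy and Fubini give
\begin{equation}\label{eq:shift}
\varphi(y)=e^{a\cdot y}\int p_a(\xi)e^{-\ii\xi\cdot y}w_a(\xi)\dd\xi .
\end{equation}
The same decay allows one differentiation in $y$ under the integral.

\medskip\noindent\emph{The shifted density.}
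Put $\beta=(1-s^{-2})^{1/2}$, so that $\beta^2\ge8/9$. We have $w_a(\xi)=c_d(\beta^2+\|\xi\|_2^2+2\ii a\cdot\xi)^{-s}$, and therefore
\[
|\arg w_a(\xi)|\le s\,\frac{2\|a\|_2\|\xi\|_2}{\beta^2+\|\xi\|_2^2}\le\frac1\beta .
\]
Since $\cos\alpha\ge1-\alpha^2/2$, it follows that $\mathrm{Re}\,w_a\ge\frac7{16}|w_a|$. Define $\|f\|_a^2=\int|f|^2|w_a|$, which is finite for $f=p_a$. From $|w_a|\le c_d(\beta^2+\|\xi\|_2^2)^{-s}$, $|\ell_u|^2\le(u\cdot\xi)^2+s^{-2}$ and the substitution $\xi\mapsto\beta\xi$, we obtain
\[
\|\ell_u\|_a^2\le\beta^{-3}+3s^{-2}\beta^{-5}=(1+2s^{-2})\beta^{-5}\le\frac{11}9\Bigl(\frac98\Bigr)^3<\frac74 .
\]
The same bound holds for $\ell_v$.

\medskip\noindent\emph{Orthogonality.}
By \eqref{eq:shift}, the conditions $\varphi(z_j)=0$ say that $\int p_a\,\overline{e^{\ii\xi\cdot z_j}}\,w_a=0$. As $p_a-\ell_u$ is a linear combination of the functions $e^{\ii\xi\cdot z_j}$,
\[
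\frac7{16}\|p_a\|_a^2\le\mathrm{Re}\int|p_a|^2w_a=\mathrm{Re}\int p_a\overline{\ell_u}\,w_a\le\|p_a\|_a\|\ell_u\|_a .
\]
Thus $\|p_a\|_a\le\frac{16}7\|\ell_u\|_a$. Differentiating \eqref{eq:shift} in the direction $v$ multiplies the integrand by $-\ell_v$, so
\[
|u^\top Mv|\le e^{a\cdot z}\|p_a\|_a\|\ell_v\|_a\le\frac{16}7\cdot\frac74\,e^{-t/s}=4e^{-t/s}.\qedhere
\]
\end{proof}

\subsection{Bounding the two norms}
Undoing the rescaling gives $H_{\mathcal D}(x,x')=A\Lambda^{-1}M\Lambda^{-1}$, with $M$ as in Lemma \ref{lem:decay} and $t=\sqrt5\,r(x,x')$. Each row and each column of $M$ has Euclidean norm at most $\|M\|_2$. Hence, for $x$ and $x'$ in different clusters,
\[
\|H_{\mathcal D}(x,x')\|_F^2\le A^2\sum_{i,j}\frac{\theta_i^{-4}+\theta_j^{-4}}2M_{ij}^2\le A^2L^2\|M\|_2^2\le g(\Delta)^2 .
\]
Summing over these pairs proves the Frobenius bound.

For the spectral norm, we use the argument that bounds the largest eigenvalue of a $C$-partite graph on $N$ vertices by $N(1-1/C)$, a result of Cvetkovi\'c \cite{Cvetkovic}. Let $v=(v_x)_{x\in\mathbf X_s}$ be a unit vector of $\R^{Nd}$, and put $m_i=\sum_{x\in C_i}\|v_x\|_2$. Two applications of the Cauchy--Schwarz inequality give
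\[
\frac{|v^\top Ev|}{g(\Delta)}\le\Bigl(\sum_im_i\Bigr)^2-\sum_im_i^2\le\Bigl(1-\frac1C\Bigr)\Bigl(\sum_im_i\Bigr)^2\le N\Bigl(1-\frac1C\Bigr).
\]
Since $E$ is symmetric, this is the spectral bound.

Finally, $h$ is nonincreasing by Appendix \ref{app:main}. For $\Delta\le1/\sqrt5$ we therefore have
\[
h(\Delta)\ge h(1/\sqrt5)\ge8e^{-2}A^2L^2>A^2L^2\ge g(\Delta)^2 ,
\]
and \eqref{eq:F} and \eqref{eq:S} follow, using \eqref{eq:B}.\qed

\end{document}
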